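\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ctot}{c_{\mathrm{tot}}}

\begin{document}

\title{A Telescoping Product: Short and Self-Contained Proof of the Sample Bound for Waddling Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Waddling Random Walk (WRW) of Han and Sethu estimates motif concentrations in a large graph from neighbor queries. Its main guarantee bounds the number of steps needed for a given relative error. The original proof rests on a Chernoff bound for Markov chains, which in turn rests on a substantial spectral argument. We give a short proof that quotes no concentration inequality. The expectation of one product is computed exactly by telescoping, and the mean value theorem turns this identity into both tail bounds. The constants are explicit, and the walk may start anywhere. We also show that the original statement needs a correction. Its proof assumes that the product of the $k$ largest degrees bounds the sample weights, and without such an assumption no graph-independent constant works. Our theorem holds on every graph with a finite mixing time, and gives the full original bound whenever that assumption is met.
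\end{abstract}

\section{Introduction}

The relative frequencies of small connected subgraphs, or motifs, are a standard description of the local structure of a network \cite{Milo}. When the network can be explored only through neighbor queries, they are usually estimated by a random walk. The Waddling Random Walk (WRW) of Han and Sethu \cite{HS} extends the last few nodes of the walk by some random neighbors. If these nodes induce the motif being sought, it adds a weight to a counter for that motif.

Two difficulties arise in deciding how long to walk. First, the samples are dependent, since they overlap and since the walk takes time to mix. Second, a motif may be rare. If a step contributes $\mu$ on average, we want a number of steps proportional to $1/\mu$, while inequalities of Hoeffding type give $1/\mu^2$. This paper handles both difficulties with one elementary identity.

\subsection{Problem statement}

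Let $G=(V,E)$ be a simple, connected, non-bipartite graph, and fix $k\ge2$. As in \cite{HS}, the connected graphs on $k$ nodes are listed as $M(k,m)$, $1\le m\le T_k$. Write $\bS(k,m)$ for the set of induced copies of $M(k,m)$ in $G$, and $\bS(k)$ for the union of these sets. For a motif that occurs in $G$, WRW returns an estimate $\hat C(k,m)$ of $C(k,m)=|\bS(k,m)|/|\bS(k)|$. Given $0<\delta,\alpha<1$, we seek a number of steps $t$ for which
\begin{equation}\label{eq:goal}
\Pr\left[\Big(1-\frac{2\delta}{1+\delta}\Big)C(k,m)\le \hat C(k,m)\le
\Big(1+\frac{2\delta}{1-\delta}\Big)C(k,m)\right]>1-2\alpha .
\end{equation}
The main result of \cite{HS}, Lemma~1 there, asserts (\ref{eq:goal}) whenever
\begin{equation}\label{eq:HS}
t\ge \xi\,\frac{TDQ}{|\bS(k,m)|\,\delta^2}\log\frac1\alpha .
\end{equation}
Here $\xi$ is a constant, $T$ is the mixing time, $D$ is the sum of the degrees and $Q$ is the product of the $k$ largest degrees.

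\subsection{Related Work}

Han and Sethu compute the mean of each counter and then invoke the multiplicative Chernoff bound of Chung, Lam, Liu and Mitzenmacher \cite{CLLM}. Chen, Li, Wang and Lui \cite{Chen} analyze related estimators with the same bound, and construct the expanded chain of consecutive states to which it is applied. The difficulty lies inside \cite{CLLM}. That proof splits the walk into $T$ subsequences and derives a spectral estimate from the mixing time by reversibilization. It then proves four operator estimates and solves a coupled recursion for two components of a vector.

There are other routes to inequalities of this strength. Lezaud \cite{Lezaud} and Paulin \cite{Paulin} use spectral perturbation, and Zhu \cite{Zhu} uses perturbation of resolvents. Saks, Srinivasan and Valieva \cite{SSV} combine product moments and negative association with the spectral estimate of \cite{CLLM}. Several short proofs give weaker bounds for rare motifs. The inequalities of Glynn and Ormoneit \cite{GO} and Kachaiev \cite{Kachaiev} are of Hoeffding type and, as stated, lead to $1/\mu^{2}$. That of Huang and Li \cite{HL} leads to $1/\mu^{3/2}$.

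Our proof is closest to two classical devices. One is to correct a dependent sum by the conditional expectation of its future. This is due to Gordin \cite{Gordin} and is used for concentration in \cite{GO,Pepin}. The other is the product martingale of Donsker and Varadhan \cite{DV}, which Cerf \cite{Cerf} uses for non-asymptotic bounds. A test function with a small correction of Gordin's kind is also familiar from the perturbed test function method \cite{Kushner}. What we add is the observation that the product built from a constant plus this correction gives a relative-error bound directly, with no variance estimate. We have not found this argument in the literature.

\subsection{Contributions}

We prove the sample bound using conditional expectation, a geometric series, the mean value theorem and Markov's inequality. The proof needs no expanded chain, no splitting into subsequences, no operator norms and no martingale concentration theorem.

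Section~\ref{sec:rationale} explains the idea. Section~\ref{sec:wrw} defines the estimator and states the bound in terms of the largest weight $B$ that a step can contribute. Section~\ref{sec:analysis} recovers (\ref{eq:HS}) under the assumption $B\le Q$, which \cite{HS} uses tacitly, and shows that some such assumption is necessary. Section~\ref{sec:conclusion} gives our conclusions, and the appendix contains the whole proof.

\section{The Rationale}\label{sec:rationale}

After fixing notation, we motivate the proof by starting from independent samples.

\subsection{Preliminaries and Notation}

Let $d(v)$ be the degree of $v$, and let $\Delta$ be the largest degree. The simple random walk $(r_i)$ on $G$ has transition matrix $P$ and stationary distribution $\pi(v)=d(v)/D$. For a fixed $\epsilon\le1/8$, the mixing time $T$ is the least $n$ such that every row of $P^n$ is within total variation distance $\epsilon$ of $\pi$.

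Samples are taken at steps $1,\dots,t$. The walk begins at $r_{2-k}$, so that $k$ nodes are available at step~1. The distribution of $r_{2-k}$ is arbitrary, which allows any burn-in or none. We write $\F_i$ for the history of the algorithm through step $i$. Logarithms are natural.

\subsection{Tail bounds without dependence}

Suppose that a counter has independent increments $Y_i\in[0,B]$ with mean $\mu$. For any constant $a\ne0$,
\[
E\left[\prod_{i=1}^t\Big(1+\frac{Y_i-\mu}{a}\Big)\right]=1 .
\]
When $|a|>B$, the logarithm of the $i$-th factor is $Y_i/\theta_i-\mu/\theta_i$ for some $\theta_i$ within $B$ of $a$. If $|a|$ is of order $B/\delta$, replacing $\theta_i$ by $a$ changes each of these two terms by a relative amount of order $\delta$. Markov's inequality then gives a multiplicative Chernoff bound. Positive $a$ gives the upper tail, and negative $a$ gives the lower tail.

\subsection{Why a product?}

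For dependent increments, we replace $a$ in the $i$-th factor by
\[
h_i=a+\sum_{j>i}\big(E[Y_j\mid\F_i]-\mu\big).
\]
The expectation of the product can again be computed exactly. Moreover, the walk forgets its past, so $h_i$ stays within $K=(k+2T)B$ of $a$. The argument above therefore goes through with $K$ in place of $B$.

The usual martingale method adds the same correction to the sum. The resulting increments can be of order $K$ even when $Y_i=0$. To reach $1/\mu$, one must then control their random conditional variances and apply an inequality such as Freedman's \cite{Freedman}. In the denominator, the correction only rescales $Y_i$ and $\mu$ slightly, and a relative-error statement tolerates this.

\section{Waddling Random Walk}\label{sec:wrw}

We recall the estimator of \cite{HS}. Let $s$ be the number of nodes on a longest simple path of $M(k,m)$. At step $i$, WRW forms for this motif a tuple $X=(x_1,\dots,x_k)$ whose first $s$ entries are $r_{i-s+1},\dots,r_i$. A waddle protocol draws the other entries, using only these $s$ nodes, the graph and fresh randomness. Let $\phi_m(X)$ be the conditional probability of that draw, with $\phi_m(X)=1$ if $s=k$.

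Call $X$ a \emph{hit} for $M(k,m)$ if it can be produced in this way and its entries induce a copy of $M(k,m)$. As in \cite{HS}, any protocol is allowed for which all copies arise from the same number $N_m\ge1$ of hits. On a hit, WRW adds the Horvitz--Thompson \cite{HT} weight
\begin{equation}\label{eq:weight}
w_m(X)=\frac{d(x_2)\cdots d(x_{s-1})}{N_m\,\phi_m(X)}
\end{equation}
to a counter $c_m$, initially zero. In \cite{HS} the multiplicity $N_m$ is written as $P_r$ if $s=k$, and otherwise as $P_rP_w/Z$, which accounts for the path, its completion and its orientation. We do not need to factor it.

After $t$ steps the output is $\hat C(k,m)=c_m/\ctot$, where $\ctot=c_1+\dots+c_{T_k}$. A run with $\ctot=0$ counts as a failure. Throughout, $B$ denotes any upper bound on the amount that one step can add to $\ctot$.

\subsection{Example: tree protocols}

Extend a longest path of $M(k,m)$ to a spanning tree, and draw each additional node uniformly from the neighbors of its parent. The hits on a copy are then the embeddings of this tree into the copy, so their number depends only on the motif. Each weight is a product of $k-2$ degrees, possibly with repetitions, divided by $N_m$. We may therefore take
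\begin{equation}\label{eq:B}
B=T_k\,\Delta^{k-2}.
\end{equation}
The 4-node and 5-node algorithms of \cite{HS} are of this kind. Their waddled motifs $M(4,1)$, $M(5,2)$, $M(5,3)$ and $M(5,6)$ have $N_m=6$, $2$, $24$ and $4$, respectively.

\subsection{Theoretical bound}

\begin{theorem}\label{thm:main}
For every waddle protocol, every starting distribution and all $0<\delta,\alpha<1$, the guarantee (\ref{eq:goal}) holds whenever
\begin{equation}\label{eq:main}
t\ge 36\,\frac{(k+2T)\,DB}{|\bS(k,m)|\,\delta^2}\log\frac1\alpha .
\end{equation}
\end{theorem}

The appendix gives the proof. The analysis in \cite{HS} assumes an exactly stationary start, and the bounds in \cite{CLLM,Chen} pay a penalty for any other start. Theorem~\ref{thm:main} has no such penalty.

\section{Analysis of the Bound}\label{sec:analysis}

This section compares Theorem~\ref{thm:main} with the statement in \cite{HS}. The proof of the theorem does not depend on it.

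\subsection{Recovering the original bound}

The proof in \cite{HS} divides the increments of $c_m$ and of $\ctot$ by $Q$, and applies a theorem about functions with values in $[0,1]$. It thus assumes that one may take $B=Q$. Since $k+2T\le(k+2)T$, Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor}
Condition (\ref{eq:HS}) implies (\ref{eq:goal}) with $\xi=36(k+2)B/Q$. In particular, $\xi=36(k+2)$ suffices whenever $B\le Q$.
\end{corollary}

For tree protocols, (\ref{eq:B}) shows that $\xi$ can be chosen to depend only on $k$ whenever $\Delta^{k-2}\le Q$. For $k=4$, this asks only that the largest degree be at most the product of the next three. It holds on \emph{every} graph if the $k$ degrees defining $Q$ may be taken with repetition, so that $Q=\Delta^k$.

The factor $k+2$ reflects the overlap of consecutive samples. The increments are not functions of a single node, so the theorem of \cite{CLLM} has to be applied to a chain that records the last $k$ nodes and the waddles. Let $T'$ be the mixing time of that chain. We have $T'\ge T$, since the chain contains the walk. We also have $T'\ge k$, since for $k-1$ steps the state shows the starting node $v$ in a known position, and $\pi(v)\le1/2$. Hence $k+2T\le3T'$. If the mixing time in (\ref{eq:HS}) is read as $T'$, the absolute constant $\xi=108$ therefore suffices when $B\le Q$.

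\subsection{Why an assumption on $Q$ is needed}

The weight of a star uses the degree of its center $k-2$ times, while a product over $k$ distinct nodes uses it only once. This affects the statement in \cite{HS} as well as its proof.

\begin{proposition}\label{prop}
Fix $k\ge4$, $0<\delta<1$ and $0<\alpha<1/2$. Let $Q$ be the product of the degrees of $k$ distinct nodes of highest degree. There is no $\xi$ independent of $G$ for which (\ref{eq:HS}) implies (\ref{eq:goal}), even with a stationary start.
\end{proposition}

\begin{IEEEproof}
Join a hub to every node of $q$ disjoint cliques of size $b\ge2$, and let $M(k,m)$ be the star. Every other node has a clique as its neighborhood, so all induced stars are centered at the hub. For $q\ge k$,
\[
D=qb(b+1),\qquad Q=qb^k,\qquad |\bS(k,m)|=\binom{q}{k-1}b^{k-1}.
\]
Let $U$ be the uniform distribution on the non-hub nodes. Then $P^2(v,\cdot)\ge U/b$ for every $v$: a non-hub node moves to the hub with probability $1/b$, and from the hub the second step stays in a clique with probability $1-1/b\ge1/b$. Any two walks can thus be coupled within two steps with probability at least $1/b$, and $T\le2\lceil b\log(1/\epsilon)\rceil$. For fixed $b$, it follows that $TDQ/|\bS(k,m)|=O(q^{3-k})\to0$ as $q\to\infty$.

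Every longest path of a star passes through its center, so $c_m=0$ unless the walk visits the hub. A stationary walk does so with probability at most $(t+k)/(b+1)$. Given $\xi$ and any $t\ge1$, choose $b$ to make this less than $1-2\alpha$, so that (\ref{eq:goal}) fails. Then choose $q$ so large that (\ref{eq:HS}) holds.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusion}

The sample bound for WRW follows from two facts. The history of the walk shifts the expected future total of a counter by at most $(k+2T)B$. For nonnegative increments, a bound of this kind already implies a multiplicative Chernoff inequality, by a telescoping product. The second fact does not require a Markov chain, so overlapping samples and random waddles need no special treatment. The resulting theorem contains the bound of Han and Sethu under the weight assumption that their proof uses, and remains valid on the graphs where that assumption fails.

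\appendix

We first prove a general tail inequality, then check its hypothesis for WRW, and finally deduce Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:tail}
Let $\F_0\subseteq\dots\subseteq\F_t$ be a filtration on a finite probability space, and let $Y_i\ge0$ be $\F_i$-measurable for $1\le i\le t$. Suppose that the constants $\mu,K>0$ satisfy
\begin{equation}\label{eq:bias}
\sum_{j=\max(i,1)}^{t}\big|E[Y_j\mid\F_i]-\mu\big|\le K\qquad(0\le i\le t).
\end{equation}
Then $c=Y_1+\dots+Y_t$ satisfies, for $0<\delta<1$,
\[
\Pr\big[\,|c-\mu t|\ge\delta\mu t\,\big]<4e^{-\delta^2\mu t/(12K)} .
\]
\end{theorem}

\begin{IEEEproof}
Let $\eta=\pm\delta$ and $a=6K/\eta$, and put
\[
h_i=a+\sum_{j=i+1}^t\big(E[Y_j\mid\F_i]-\mu\big)\qquad(0\le i\le t).
\]
By (\ref{eq:bias}), all the numbers $h_i$ and $h_i+Y_i-\mu$ lie in the interval $I=[a-K,a+K]$, which does not contain $0$.

The tower property gives $E[h_i+Y_i-\mu\mid\F_{i-1}]=h_{i-1}$. Hence $\prod_{i=1}^t(h_i+Y_i-\mu)/h_{i-1}$ has mean $1$ given $\F_0$. Multiply it by $\prod_{i=1}^t h_{i-1}/h_i=h_0/a$, which is $\F_0$-measurable, to obtain
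\begin{equation}\label{eq:identity}
E\left[\prod_{i=1}^t\frac{h_i+Y_i-\mu}{h_i}\right]=\frac{E[h_0]}{a}<2 .
\end{equation}

By the mean value theorem for $\log|x|$, there is a $\theta_i\in I$ with
\[
\log\frac{h_i+Y_i-\mu}{h_i}=\frac{Y_i-\mu}{\theta_i}\ge\frac{Y_i}{a+K}-\frac{\mu}{a-K}.
\]
The inequality holds for either sign of $a$, because $Y_i,\mu\ge0$ and $1/x$ decreases on $I$.

Suppose that $\eta=\delta$ and $c\ge(1+\delta)\mu t$, or that $\eta=-\delta$ and $c\le(1-\delta)\mu t$. Since $a+K$ has the sign of $\eta$, summing over $i$ shows that the logarithm of the product in (\ref{eq:identity}) is at least
\[
\frac{(1+\eta)\mu t}{a+K}-\frac{\mu t}{a-K}
=\frac{(4-\eta)K\mu t}{a^2-K^2}
\ge\frac{3K\mu t}{a^2}=\frac{\delta^2\mu t}{12K}.
\]
The product is always positive. By Markov's inequality, each of the two tails therefore has probability less than $2e^{-\delta^2\mu t/(12K)}$.
\end{IEEEproof}

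The next lemma combines the computation of the mean in \cite{HS} with the standard contraction property of the mixing time \cite[Ch.~4]{LP}. We prove both.

\begin{lemma}\label{lem:bias}
Let $Y_i$ be the increment of $c_m$ at step $i$, and let $\mu=|\bS(k,m)|/D$. Then (\ref{eq:bias}) holds with $K=(k+2T)B$. The same is true for $\ctot$ with $\mu=|\bS(k)|/D$.
\end{lemma}

\begin{IEEEproof}
A stationary walk produces a given hit $X$ at a given step with probability
\[
\frac{d(x_1)}{D}\cdot\frac{\phi_m(X)}{d(x_1)\cdots d(x_{s-1})}=\frac{1}{D\,N_m\,w_m(X)} .
\]
There are $N_m|\bS(k,m)|$ hits, so the stationary mean increment of $c_m$ is $|\bS(k,m)|/D$. Summing over $m$ gives $|\bS(k)|/D$ for $\ctot$.

For either counter, let $\psi(v)\in[0,B]$ be the expected increment at a step, given that the walk was at $v$ exactly $k-1$ steps earlier. We have just shown that $\psi$ has $\pi$-mean $\mu$, and hence so does each $P^n\psi$. By the Markov property,
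\[
E[Y_{i+k-1+n}\mid\F_i]=(P^n\psi)(r_i)\qquad(n\ge0).
\]
Suppose that the values of a function lie in an interval of length $\ell$. Applying $P$ keeps them in that interval. Applying $P^T$ puts them within $\ell/8$ of their $\pi$-mean, and so in an interval of length $\ell/4$. Therefore $|P^n\psi-\mu|\le B\,4^{-\lfloor n/T\rfloor}$, and the terms of (\ref{eq:bias}) with $j\ge i+k-1$ sum to at most $4TB/3$. There are at most $k-1$ other terms, and each is at most $B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The claim is trivial for $\alpha>1/2$, so let $\alpha\le1/2$. By Lemma~\ref{lem:bias}, Theorem~\ref{thm:tail} applies to both $c_m$ and $\ctot$. In each case $\mu\ge|\bS(k,m)|/D$, so (\ref{eq:main}) gives $\delta^2\mu t/(12K)\ge3\log(1/\alpha)$. Outside an event of probability less than $8\alpha^3\le2\alpha$, both $Dc_m/(t|\bS(k,m)|)$ and $D\ctot/(t|\bS(k)|)$ thus lie in $[1-\delta,1+\delta]$. Dividing one by the other,
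\[
1-\frac{2\delta}{1+\delta}=\frac{1-\delta}{1+\delta}\le\frac{\hat C(k,m)}{C(k,m)}\le\frac{1+\delta}{1-\delta}=1+\frac{2\delta}{1-\delta},
\]
which gives (\ref{eq:goal}).
\end{IEEEproof}

\end{document}
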